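# Second-Order Asymptotics of Fixed-horizon Feedback Communication over Discrete Memoryless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A message is sent over a discrete memoryless channel of positive capacity, with noiseless feedback, in a fixed number of channel uses. The receiver must decode correctly with probability at least $1-\epsilon$ and may declare the transmission inconclusive. The objective is to minimize the probability of declaring a wrong message. To first order, this probability decays with Burnashev's exponent. For every channel with strictly positive transition probabilities and every rate below capacity, the second-order term is determined, both for fixed $\epsilon$ and for subexponentially vanishing $\epsilon$. For fixed $\epsilon$, it is given by a quantile of a law that is defined by a martingale control problem and need not be normal. Under a regularity condition satisfied by the binary symmetric channel and by almost every channel, and with common randomness allowed, the optimal probability at fixed $\epsilon$ is determined up to a constant factor. The converse also gives the exact second-order coding rate with feedback for every discrete memoryless channel of positive capacity. This shows that the rate achieved by the timid/bold codes of Wagner, Shende and Altuğ is optimal.

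## I. Introduction

Many decisions must be made by a deadline, and a wrong answer often costs far more than no answer. Kartik, Nayyar and Mitra [1] modeled this as an active hypothesis testing problem with a fixed horizon and an inconclusive declaration. They found the optimal error exponent for a fixed set of hypotheses. They also pointed out, without analyzing it, that their formulation gives a fixed-horizon counterpart of variable-length coding with feedback. In that problem the hypotheses are messages, and their number grows exponentially with the horizon.

This paper studies that problem. Its first-order solution is classical [2]–[4]. With $M$ messages and $N$ channel uses, the smallest probability $\gamma^*$ of declaring a wrong message satisfies
$$N\approx \frac{\log M}{C}+\frac{\log(1/\gamma^*)}{C_1},$$
where $C$ is the capacity and $C_1$ is the largest divergence between two rows of the channel. The two terms are the times needed to find the message and to confirm it. The probability $\epsilon$ of missing the deadline does not appear, so the formula does not say what the deadline costs. We determine this cost.

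The contributions are as follows. The first three concern channels with strictly positive entries and rates below capacity.

1. For fixed $\epsilon$, we find the exact coefficient of $\sqrt N$ in $\log\gamma^*$ (Theorem 1).
2. For subexponentially vanishing $\epsilon$, which is the regime of [1], we give the second-order term in closed form (Theorem 2).
3. Under a regularity condition that holds for almost every channel, we determine $\gamma^*$ up to a constant factor for fixed $\epsilon$ (Theorem 3). Here we use randomized strategies, which the formulation of [1] allows.
4. For every channel of positive capacity, we find the second-order coding rate with feedback (Theorem 4). This closes the gap between the bounds of Wagner, Shende and Altuğ [5].

The main new ingredient is a converse estimate (Lemma 3). A feedback encoder can influence the variance of the information it delivers. We show that if this variance leaves the range allowed by capacity-achieving inputs on any time interval, the encoder loses information, and the loss is at least quadratic in the deviation.

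Section II contains the model and the results. Sections III and IV analyze the two problems. Section V gives examples and Section VI concludes.

### A. Related Work

*1) Fixed-horizon Active Testing:* Second-order bounds for a homogeneous anomaly detection model appear in [6]. Second-order terms for sequential binary tests appear in [7]. In both works the number of hypotheses is fixed.

*2) Error Exponents with Feedback:* Yamamoto and Itoh [3] attain Burnashev's exponent [2] with a communication phase followed by a confirmation phase. Bounds for exponentially small $\epsilon$ are given in [4], [8], and the exponent without an inconclusive option is treated in [9]. These results are first order. The idea of splitting a converse at the time the posterior concentrates comes from [2], [10].

*3) Variable-length Codes:* Under a constraint on the *expected* length, there is no $\sqrt N$ penalty [11]. Refinements in that setting include [12]–[14], and probabilistic delay constraints are considered in [15]. Our strategies use the threshold stopping rule of [11]. As in [12], the two phases of [3] are given random lengths.

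*4) Second-Order Rates with Feedback:* The closest work is [5]. It shows that switching between capacity-achieving inputs of low and high variance improves on the second-order rate without feedback [16]. It also shows that feedback does not help when all these inputs have the same variance. In the remaining case, its converse involves the variances of individual input letters and does not in general match its achievability bound. The switching idea and the achievable rate in Theorem 4 are due to [5]. The underlying diffusion problem goes back to McNamara [17].

### B. Notation

Logarithms are natural, $\Phi$ is the standard normal distribution function, and $\mathbb E[X;\mathcal E]=\mathbb E[X\mathbb 1_{\mathcal E}]$. The predictable quadratic variation of a martingale $Z$ is $\langle Z\rangle$. In continuous time, martingales start at $0$, and we call $d\langle Z\rangle_t/dt$ the *variance rate*. Ville's inequality states that a nonnegative supermartingale started at $1$ ever reaches $e^t$ with probability at most $e^{-t}$.

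The letter $c$ denotes a positive constant that may change from line to line. It may depend on the channel and on parameters held fixed, but not on $N$ or on the strategy. The symbols $O(\cdot)$ and $o(\cdot)$ are also uniform over strategies, and $N$ is taken sufficiently large.

## II. Minimum Misclassification Error over a Feedback Channel

### A. System Model

Let $W$ be a channel with finite input alphabet $\mathcal A$, finite output alphabet $\mathcal Y$ and rows $W_a=W(\cdot|a)$. Throughout, the capacity $C$ is positive and every output is reachable from some input.

The message $X$ is uniform on $\mathcal X=\{1,\dots,M\}$. An *experiment* is a map from $\mathcal X$ to $\mathcal A$. At time $n$, the receiver selects an experiment $U_n$, possibly at random, using the information $I_{n-1}=(U_{1:n-1},Y_{1:n-1})$. The transmitter sends $A_n=U_n(X)$, and the receiver observes $Y_n\sim W_{A_n}$. This describes a general feedback code with common randomness. The posterior of $X$ given $I_n$ is denoted by $\rho_n$.

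After $N$ steps, the receiver declares $\hat X\in\mathcal X\cup\{\aleph\}$, where $\aleph$ means inconclusive. The correct-inference and misclassification probabilities are
$$\psi_N(i)=\mathbb P[\hat X=i\mid X=i],\qquad \gamma_N=\mathbb P[\hat X\notin\{X,\aleph\}].$$

### B. Problem Formulation and Preliminaries

For $0<\epsilon<1$, we consider
$$\gamma_N^*=\inf\{\gamma_N:\ \psi_N(i)\ge1-\epsilon\text{ for all }i\},\tag{P1}$$
$$M_N^*=\max\{M:\ \text{some strategy has }\psi_N(i)\ge1-\epsilon\text{ for all }i\}.\tag{P2}$$
Problem (P1) is the symmetric formulation of [1] for this model. Problem (P2) asks when (P1) is feasible.

**Definition 1 (Communication variances).** Let $q^*$ be the capacity-achieving output distribution. Set
$$\imath(a,y)=\log\frac{W_a(y)}{q^*(y)},\qquad D_a=D(W_a\|q^*),\qquad \nu(a)=\mathrm{Var}_{W_a}[\imath(a,Y)].$$
Let $\Pi$ be the set of capacity-achieving input distributions. Let $V_-$ and $V_+$ be the minimum and maximum of $\sum_aP(a)\nu(a)$ over $\Pi$, attained at $P_-$ and $P_+$. Put $v_\pm=V_\pm/C^2$.

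It is standard [18] that $q^*$ is unique and positive, and that $D_a\le C$. Moreover, $\Pi$ consists of the distributions on $\{a:D_a=C\}$ whose output distribution is $q^*$.

The next two assumptions are used only for Problem (P1).

**Assumption 1 (Common support).** All entries of $W$ are positive.

**Assumption 2 (Rate below capacity).** We have $M=M_N\ge2$. With $N_1=(\log M)/C$ and $N_2=N-N_1$, the ratio $N_1/N$ tends to some $\tau\in[0,1)$.

**Definition 2 (Confirmation variances).** Under Assumption 1, let $\lambda_{ab}(y)=\log(W_a(y)/W_b(y))$ and $C_1=\max_{a,b}D(W_a\|W_b)$. A pair attaining this maximum is *extremal*. Let $v'_-$ and $v'_+$ be the minimum and maximum of $\mathrm{Var}_{W_a}[\lambda_{ab}(Y)]/C_1^2$ over extremal pairs.

Under Assumption 1, both $v_-$ and $v'_-$ are positive, because the log-ratio of two distinct positive distributions is not constant.

**Definition 3 (Limit law).** For $0<\sigma_-\le\sigma_+$, let
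$$\Psi(x;\sigma_-^2,\sigma_+^2)=\begin{cases}\dfrac{2\sigma_+}{\sigma_-+\sigma_+}\,\Phi(x/\sigma_+),&x<0,\\[2mm] 1-\dfrac{2\sigma_-}{\sigma_-+\sigma_+}\,\Phi(-x/\sigma_-),&x\ge0.\end{cases}$$
For $0\le\tau<1$, let
$$G_\tau(x)=\sup_Z\ \mathbb E\,\Psi\Big(\frac{x+Z_\tau}{\sqrt{1-\tau}};v'_-,v'_+\Big),$$
where $Z$ ranges over continuous martingales with variance rate in $[v_-,v_+]$.

The function $\Psi$ is Lipschitz with a positive continuous derivative, and $\mathbb EZ_\tau^2\le v_+$. Hence $G_\tau$ is a continuous, strictly increasing distribution function.

### C. Main Results

*1) Fixed $\epsilon$ in Problem (P1):*

**Theorem 1.** Under Assumptions 1 and 2, for every fixed $\epsilon\in(0,1)$,
$$-\log\gamma_N^*=C_1\Big(N-\frac{\log M}{C}-\sqrt N\,G_\tau^{-1}(1-\epsilon)\Big)+o(\sqrt N).$$

*Proof sketch:* We write the evidence for the true message as a deterministic term plus a martingale, minus a loss. The deadline can be met only if the loss is small. A small loss confines the variance rate to $[v_-,v_+]$ before time $\tau N$ and to $[v'_-,v'_+]$ afterwards. Conversely, a two-phase strategy realizes the best variance control of this kind. The proof is in Sections III-A to III-D. ∎

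If $v_-=v_+=v$ and $v'_-=v'_+=v'$, then $G_\tau(x)=\Phi\big(x/\sqrt{\tau v+(1-\tau)v'}\big)$. Section V shows that $G_\tau$ is not normal in general.

*2) Vanishing $\epsilon$ in Problem (P1):*

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\epsilon=\epsilon_N\to0$ with $\log(1/\epsilon_N)=o(N)$. Put $\sigma^2=\tau v_-+(1-\tau)v'_-$. Then
$$-\log\gamma_N^*=C_1\Big(N-\frac{\log M}{C}-(1+o(1))\sqrt{2\sigma^2N\log(1/\epsilon_N)}\Big).$$

*Proof:* See Sections III-C and III-D. ∎

*3) The Optimal Value up to a Constant Factor:*

**Assumption 3 (Regularity).** We have $v_-=v_+$, and the law of $\lambda_{ab}(Y)$ under $W_a$ is the same for all extremal pairs. We then write $v=v_\pm$ and $v'=v'_\pm$.

This holds for the binary and $q$-ary symmetric channels. It also holds for Lebesgue-almost every channel on given alphabets (Appendix E).

**Theorem 3.** Under Assumptions 1–3, for every fixed $\epsilon\in(0,1)$,
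$$-\log\gamma_N^*=C_1\Big(N_2-\sqrt{N_1v+N_2v'}\;\Phi^{-1}(1-\epsilon)\Big)+\frac12\log N+O(1).$$

*Proof:* See Section III-E. ∎

*4) The Second-Order Rate in Problem (P2):*

**Theorem 4.** Let $W$ be any channel with $C>0$, and fix $\epsilon\in(0,1)$. Then
$$\log M_N^*=NC+b(\epsilon)\sqrt N+o(\sqrt N).$$
Here $b(\epsilon)=0$ if $V_+=0$. Otherwise, with $\pi=\sqrt{V_-}/(\sqrt{V_-}+\sqrt{V_+})$,
$$b(\epsilon)=\begin{cases}\sqrt{V_-}\ \Phi^{-1}\Big(\dfrac{\epsilon}{2\pi}\Big),&\epsilon\le\pi,\\[2mm]-\sqrt{V_+}\ \Phi^{-1}\Big(\dfrac{1-\epsilon}{2(1-\pi)}\Big),&\epsilon>\pi.\end{cases}$$
If $W$ has a zero entry, the same expansion holds under the additional constraint $\gamma_N=0$.

*Proof:* See Section IV. ∎

The last statement covers the channels excluded by Assumption 1.

## III. Analysis of Problem (P1)

All our converses use only the average constraint $\mathbb P[\hat X=X]\ge1-\epsilon$.

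### A. Lower Bound for a Fixed Strategy

Fix a strategy. Let $T$ be the first $n\ge0$ with $\rho_n(X)\ge1/2$, and let $T=N$ if there is no such $n\le N$. Using an independent auxiliary variable, draw a *rival* $J\ne X$ with probabilities $\rho_T(j)/(1-\rho_T(X))$. For $n>T$, put $B_n=U_n(J)$. Define the evidence
$$L=\log\frac{\rho_T(X)}{1-\rho_T(X)}+\sum_{n=T+1}^N\lambda_{A_nB_n}(Y_n).$$

**Lemma 1.** For every real $\chi$, we have $\mathbb P[\hat X=X]\le\mathbb P[L\ge\chi]+e^\chi\gamma_N$.

*Proof:* Averaging over $J$ and using Bayes' rule gives
$$\mathbb E[e^{-L}\mid X,I_N,\hat X]=\frac{1-\rho_N(X)}{\rho_N(X)}.$$
Hence $\mathbb E[e^{-L};\hat X=X]=\mathbb E[1-\rho_N(\hat X);\hat X\ne\aleph]=\gamma_N$. It follows that $\mathbb P[\hat X=X,\,L<\chi]\le e^\chi\gamma_N$. ∎

We next decompose $L$, in the spirit of the decomposition of the confidence level in [1]. Let $\mathcal F_n$ be generated by $X$, $I_n$, $U_{n+1}$ and the auxiliary variable. Set
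$$\xi_n=\begin{cases}\imath(A_n,Y_n)/C,&n\le T,\\ \lambda_{A_nB_n}(Y_n)/C_1,&n>T,\end{cases}\qquad d_n=1-\mathbb E[\xi_n\mid\mathcal F_{n-1}]\ge0.$$
Let $q_n=\sum_j\rho_{n-1}(j)W_{U_n(j)}$ be the receiver's predictive distribution for $Y_n$. Define
$$Z_n=\sum_{k\le n}(\xi_k-1+d_k),\qquad K_n=\sum_{k\le n}d_k,\qquad \Delta_n=\sum_{k\le n}\log\frac{q_k(Y_k)}{q^*(Y_k)}.$$
The process $Z$ is a martingale with bounded increments. The term $K_n$ is the loss from inferior letters and pairs. The term $\Delta_n$ is the loss from a mismatched output distribution.

**Lemma 2 (Decomposition).** For $n\le T$,
$$C^{-1}\log\rho_n(X)=n-N_1+Z_n-K_n-\Delta_n/C.\tag{1}$$
The event $\mathcal S=\{\rho_T(X)\ge1/2\}$ contains $\{L\ge0\}$, and on $\mathcal S$,
$$N_1-T=Z_T-K_T-\Delta_T/C+O(1),\tag{2}$$
$$L/C_1=N_2+Z_N-K_N-\Delta_T/C+O(1).\tag{3}$$

*Proof:* Equation (1) follows from $\rho_n(X)=\rho_{n-1}(X)W_{A_n}(Y_n)/q_n(Y_n)$. Outside $\mathcal S$, we have $T=N$ and $L<0$. On $\mathcal S$, we have $|\log\rho_T(X)|\le\log2$, which gives (2).

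The log-odds of $X$ start at or below $0$ and have bounded increments. Their value at time $T$ therefore lies in $[0,c]$ on $\mathcal S$. Thus
$$L/C_1=N-T+(Z_N-Z_T)-(K_N-K_T)+O(1).$$
Substituting (2) gives (3). ∎

### B. Strategy-Independent Bounds on the Variance

Before time $T$, the conditional variance of a step is $\nu(A_n)/C^2$. It can lie outside $[v_-,v_+]$, and it can depend on the message. The next lemma shows that a sustained excursion forces one of the two losses to be large.

**Lemma 3 (Variance bound).** There is a random variable $\Gamma\ge0$, with $\mathbb P[\Gamma>t]\le ce^{-t/c}$ for all $t\ge 0$, such that the following hold.

(i) For all $n\le N$, we have $Z_n^2\le N\Gamma$ and $\Delta_n\ge-\Gamma$.

(ii) For $0\le k\le n\le T$, the distance from $\langle Z\rangle_n-\langle Z\rangle_k$ to the interval $[(n-k)v_-,(n-k)v_+]$ is at most
$$c\Big(K_n+\sqrt{N(\Delta_k+\Gamma)}+\sqrt{N(\Delta_n+\Gamma)}\Big).$$

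(iii) For $T\le k\le n\le N$, its distance to $[(n-k)v'_-,(n-k)v'_+]$ is at most $cK_n$.

(iv) With probability at least $1-1/N$, we have $\Delta_k\le\Delta_n+2\log N$ for all $k\le n\le N$.

Under Assumption 1, we also have $\Gamma\le cN$.

*Proof:* See Appendix B. ∎

The next two lemmas turn such variance bounds into bounds on probabilities.

**Lemma 4.** Let $0\le s_-(t)\le s_+(t)$ be bounded step functions on $[0,1]$. Let $x\in\mathbb R$ and $\delta_N\to0$. For each $N$, let $Z$ be a martingale started at $0$ with increments bounded by $c$. Let $\mathcal E_N$ be an event on which $Z_N\ge-(x+\delta_N)\sqrt N$ and, for all $k\le n\le N$,
$$\int_{k/N}^{n/N}s_-\,dt-\delta_N\le\frac{\langle Z\rangle_n-\langle Z\rangle_k}{N}\le\int_{k/N}^{n/N}s_+\,dt+\delta_N.$$
Then $\limsup_N\mathbb P[\mathcal E_N]\le\sup\mathbb P[Z'_1\ge-x]$, where $Z'$ ranges over continuous martingales with variance rate in $[s_-(t),s_+(t)]$.

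*Proof:* See Appendix C. ∎

**Lemma 5** (cf. [5], [17])**.** Let $0<\sigma_-\le\sigma_+$, and write $\Psi=\Psi(\cdot\,;\sigma_-^2,\sigma_+^2)$.

(i) If a continuous martingale $Z$ has variance rate in $[\sigma_-^2,\sigma_+^2]$ on $(t_0,1]$, then
$$\mathbb P[Z_1\ge-x]\le\mathbb E\,\Psi\big((x+Z_{t_0})/\sqrt{1-t_0}\big).$$

(ii) Let $S$ be a martingale started at $0$ with increments bounded by $c$. Suppose its $k$th step has conditional variance $\sigma_+^2$ when $z+S_{k-1}<0$, and $\sigma_-^2$ otherwise. Then, uniformly in $z$ as $n\to\infty$,
$$\mathbb P[z+S_n\ge-n^{1/4}]\ge\Psi(z/\sqrt n)-o(1).$$

*Proof:* See Appendix A. ∎

### C. Converse for Theorems 1 and 2

Let $\chi=C_1(N_2-y)\ge0$. By (3),
$$L\ge\chi\quad\Longrightarrow\quad K_N+\Delta_T/C\le y+Z_N+c.\tag{4}$$

*1) Fixed $\epsilon$:* Fix $x<G_\tau^{-1}(1-\epsilon)$, put $y=x\sqrt N$, and take any sequence of feasible strategies. Let $\mathcal E_N$ be the intersection of $\{L\ge\chi\}$, $\{\Gamma\le\log N\}$ and the event in Lemma 3(iv). The last two events have probability $1-o(1)$.

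On $\mathcal E_N$, relations (2) and (4), together with parts (i) and (iv) of Lemma 3, give
$$Z_N\ge-x\sqrt N-c\log N,\qquad K_N+\max_{k\le T}|\Delta_k|+|T-N_1|\le c\sqrt{N\log N}.$$
Thus $T/N=\tau+o(1)$, and all the distances in parts (ii) and (iii) of Lemma 3 are $o(N)$.

Apply Lemma 4 with $s_\pm=v_\pm$ before time $\tau$ and $s_\pm=v'_\pm$ afterwards. Then apply Lemma 5(i) with $t_0=\tau$. We obtain
$$\limsup_N\mathbb P[L\ge\chi]\le G_\tau(x)<1-\epsilon.$$
Lemma 1 now gives $\gamma_N\ge e^{-\chi}/c$. Letting $x\uparrow G_\tau^{-1}(1-\epsilon)$ proves the converse in Theorem 1.

*2) Vanishing $\epsilon$:* Put $\ell=\log(1/\epsilon_N)$ and $r=\sqrt{2\sigma^2N\ell}$. Then $\ell+\sqrt N=o(r)$ and $r=o(N)$. Fix $\eta\in(0,1/2)$ and take $y=(1-2\eta)r$. Choose a constant $c_0$ such that $\mathbb P[\Gamma>c_0\ell]\le\epsilon_N$, and let $\mathcal E=\{L\ge\chi,\ \Gamma\le c_0\ell\}$.

On $\mathcal E$, relations (2) and (4) and Lemma 3(i) give $K_N+|\Delta_T|+|T-N_1|\le cr$. Using (4) again, and applying Lemma 3 to the intervals $[0,T]$ and $[T,N]$, we get
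$$Z_N\ge-(1-2\eta+o(1))r,\qquad\langle Z\rangle_N\ge(\sigma^2-o(1))N\quad\text{on }\mathcal E.\tag{5}$$

Let $\kappa$ be the first $n$ with $\langle Z\rangle_n\ge(1-\eta)\sigma^2N$, capped at $N$. Let $\zeta_n=Z_n-Z_{n-1}$ and $\alpha=r/(\sigma^2N)$, so that $\alpha\to0$. Define a probability measure $\tilde{\mathbb P}$ by
$$\frac{d\tilde{\mathbb P}}{d\mathbb P}=\prod_{n\le\kappa}\frac{e^{-\alpha\zeta_n}}{\mathbb E[e^{-\alpha\zeta_n}\mid\mathcal F_{n-1}]}.$$
Tilting a bounded centered variable of variance $s$ in this way gives mean $-\alpha s(1+O(\alpha))$ and divergence $\frac12\alpha^2s(1+O(\alpha))$. Therefore
$$D(\tilde{\mathbb P}\|\mathbb P)\le(1-\eta+o(1))\ell.$$

Under $\tilde{\mathbb P}$, the variable $Z_N$ equals $-\alpha\langle Z\rangle_\kappa(1+O(\alpha))$ plus a martingale term of variance $O(N)$. On $\mathcal E$, the second part of (5) shows that the first term is at most $-(1-\eta-o(1))r$. By the first part of (5), the martingale term is then at least $(\eta-o(1))r$. Chebyshev's inequality gives $\tilde{\mathbb P}[\mathcal E]\to0$.

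By data processing,
$$\tilde{\mathbb P}[\mathcal E^c]\log\frac1{\mathbb P[\mathcal E^c]}\le D(\tilde{\mathbb P}\|\mathbb P)+\log2.$$
So $\mathbb P[\mathcal E^c]\ge e^{-(1-\eta+o(1))\ell}\ge3\epsilon_N$, and hence $\mathbb P[L<\chi]\ge2\epsilon_N$. Lemma 1 gives $\gamma_N\ge\epsilon_Ne^{-\chi}$. Since $\ell=o(r)$ and $\eta$ is arbitrary, the converse in Theorem 2 follows.

### D. Achievability in Theorems 1 and 2

*Search phase.* Each message $j$ has a score $\Lambda_k(j)=C^{-1}\sum_{n\le k}\imath(U_n(j),Y_n)$. At step $k$, independently for each $j$, the letter $U_k(j)$ is drawn from $P_-$ or $P_+$. The choice between the two is a function of $k$ and $\Lambda_{k-1}(j)$, which we call the *search rule*. The first message whose score reaches $N_1+t/C$ becomes the *candidate*, with ties broken arbitrarily. Here $t>0$ is a parameter.

*Confirmation phase.* At each remaining step, the receiver picks an extremal pair $(a,b)$. It assigns $a$ to the candidate and $b$ to all other messages. At the deadline, it declares the candidate if the sum of the values $\lambda_{ab}(Y_n)$ over this phase is at least $\theta$. In every other case it declares $\aleph$.

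If the candidate is wrong, the exponential of that sum is a martingale of mean $1$. Hence
$$\gamma_N\le e^{-\theta}.\tag{6}$$

Now condition on $X$. For $j\ne X$, the letter $U_k(j)$ is independent of $Y_k$ given the past. Both $P_-$ and $P_+$ have output distribution $q^*$, so $e^{C\Lambda_k(j)}$ is a martingale. Even if the search were continued forever, we would have
$$\mathbb P\big[\sup\nolimits_k\Lambda_k(j)\ge z\big]\le e^{-Cz}.\tag{7}$$
So, except with probability $e^{-t}$, the strategy agrees with an *ideal run*. In that run, $X$ becomes the candidate at the time $T'$ when its own score reaches the threshold. We analyze the ideal run. The bounds do not depend on the value of $X$.

Write $\Lambda_k(X)=k+S_k$. The steps of $S$ are centered and bounded, with variance $v_-$ or $v_+$ as selected by the search rule. Also,
$$T'+S_{T'}=N_1+t/C+O(1).\tag{8}$$
If $t=o(N)$, the maximal form of Azuma's inequality gives, for each fixed $\delta>0$,
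$$\mathbb P[|T'-\tau N|>\delta N]\le2e^{-N/c}.\tag{9}$$

*1) Fixed $\epsilon$:* We use Peng's central limit theorem [19], with its limit written in the martingale form of [20].

**Proposition 1** ([19], [20])**.** Take two centered, finitely supported laws with variances $0<v_-\le v_+$, and a bounded Lipschitz function $\varphi$. Consider walks $S$ in which the law of each step is chosen from these two as a function of time and current position. As $n\to\infty$, the supremum of $\mathbb E\varphi(S_n/\sqrt n)$ converges to the supremum of $\mathbb E\varphi(Z_1)$ over continuous martingales with variance rate in $[v_-,v_+]$.

Fix $x>G_\tau^{-1}(1-\epsilon)$. Set $t=\log N$, $n=\lfloor\tau N\rfloor$ and $\theta=C_1(N_2-x\sqrt N-N^{1/4})$. By Proposition 1 and scaling, there is a search rule for the first $n$ steps such that
$$\mathbb E\,\Psi\Big(\frac{x+S_n/\sqrt N}{\sqrt{1-\tau}};v'_-,v'_+\Big)\to G_\tau(x).\tag{10}$$
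This is trivial if $\tau=0$. After step $n$, use $P_-$.

By (9) and Doob's inequality, $(S_{T'}-S_n)/\sqrt N\to0$ in probability. Put $z=N_1-T'+x\sqrt N$. By (8), the difference between $z/\sqrt N$ and $x+S_n/\sqrt N$ tends to $0$ in probability.

Write the confirmation sum after $k$ steps as $C_1(k+S'_k)$. Use a pair of variance $v'_+$ when $z+S'_{k-1}<0$, and a pair of variance $v'_-$ otherwise. The candidate is declared whenever $z+S'_{N-T'}\ge-N^{1/4}$. By Lemma 5(ii), (9) and (10), this has probability at least $G_\tau(x)-o(1)$.

Since $G_\tau(x)>1-\epsilon$, the strategy is feasible for large $N$. By (6), letting $x\downarrow G_\tau^{-1}(1-\epsilon)$ completes the proof of Theorem 1.

*2) Vanishing $\epsilon$:* Keep $\ell$ and $r$ as in Section III-C, and take $t=2\ell$. Always use $P_-$ and a pair of variance $v'_-$. Let $Z$ be the martingale that follows $S$ until $T'$ and then takes the steps of $S'$. By (8), when $T'\le N$ the final confirmation sum is at least $C_1(N_2+Z_N-c\ell)$.

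Fix $\eta>0$, and set $y=(1+\eta)r$ and $\theta=C_1(N_2-y-c\ell)$. By (9), except with probability $2e^{-N/c}$, we have $T'\le N$ and $\langle Z\rangle_N\le(1+\eta)\sigma^2N$. Freedman's inequality [21] gives
$$\mathbb P\big[Z_N<-y,\ \langle Z\rangle_N\le(1+\eta)\sigma^2N\big]\le\exp\Big(-\frac{y^2}{2(1+\eta)\sigma^2N+cy}\Big)=e^{-(1+\eta-o(1))\ell}.$$
The total failure probability is $o(\epsilon_N)$. Together with (6), this completes the proof of Theorem 2.

**Remark 1 (Deterministic codes).** Under the average constraint, Theorems 1 and 2 also hold for deterministic codes. Let $\delta$ be the slack in the constraint for the strategies above, so that $\delta\ge\epsilon/c$. By (6), some realization of the common randomness satisfies $\mathbb P[\hat X\ne X]+\delta e^\theta\gamma_N\le\epsilon$. That code is feasible and has $\gamma_N\le ce^{-\theta}$.

### E. Bounds that Match up to a Constant Factor

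We now prove Theorem 3. Put
$$w=N_2v',\qquad\Sigma^2=N_1v+w,\qquad m=N_2-y,$$
where $|y|\le c\sqrt N$. Both $w$ and $m$ are of order $N$. We need two Gaussian estimates, which are proved in Appendix D.

**Lemma 6.** Let $0\le t\le N$. Let $p(t)$ be the probability that a sum of $t$ terms $\lambda_{ab}(Y)/C_1$, each with $Y\sim W_a$, is at least $m$. Under any adaptive choice of the pairs,
$$p(t)\le\Phi\big((t-m)/\sqrt w\big)+c/\sqrt N.$$
If one extremal pair is used throughout, then also $p(t)\ge\Phi((t-m)/\sqrt w)-c/\sqrt N$.

**Lemma 7.** Let $Z$ be a martingale started at $0$ with increments bounded by $c$. Let $T$ be an almost surely finite stopping time, and put $R=\langle Z\rangle_T-N_1v$. Then
$$-\frac c{\sqrt N}-\mathbb P\Big[|R|\ge\frac w2\Big]\le\mathbb E\Big[\Phi\Big(\frac{y+Z_T}{\sqrt{w-R}}\Big);|R|<\frac w2\Big]-\Phi\Big(\frac y\Sigma\Big)\le\frac c{\sqrt N}.$$

*1) Converse:* We return to the notation of Section III-A and take $\chi=C_1m$. Condition on $\mathcal F_T$ and apply Lemma 6, with $m$ shifted by the bounded log-odds at time $T$. This gives
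$$\mathbb P[L\ge\chi]\le\mathbb E\Big[\Phi\Big(\frac{y+N_1-T}{\sqrt w}\Big);\mathcal S\Big]+\frac c{\sqrt N}.\tag{11}$$

Let $\Omega=K_T+(\Delta_T+\Gamma)/C$, so that $0\le\Omega\le cN$. On $\mathcal S$, equation (2) reads
$$N_1-T=Z_T-\Omega+\Gamma/C+O(1).$$
Let $R=\langle Z\rangle_T-N_1v$. By this identity and parts (i) and (ii) of Lemma 3,
$$|R|\le|\langle Z\rangle_T-Tv|+v|T-N_1|\le c\sqrt{N(1+\Gamma+\Omega)}.$$
Solving for $\Omega$, we find a constant $c_1$ such that, on $\mathcal S$,
$$N_1-T\le Z_T-\frac{R^2}{c_1N}+c(1+\Gamma).$$
Since $\Phi$ is Lipschitz and $\mathbb E\Gamma\le c$, the bound (11) becomes
$$\mathbb P[L\ge\chi]\le\mathbb E\,\Phi\Big(\frac{y+Z_T-R^2/(c_1N)}{\sqrt w}\Big)+\frac c{\sqrt N}.\tag{12}$$

On $\{|R|\ge w/2\}$, the penalty $R^2/(c_1N)$ is at least $N/c$. By Azuma's inequality, this event contributes an exponentially small amount to (12). For $|R|<w/2$, we claim that for all real $z$,
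$$\Phi\Big(\frac{z-R^2/(c_1N)}{\sqrt w}\Big)\le\Phi\Big(\frac z{\sqrt{w-R}}\Big)+\frac c{\sqrt N}.\tag{13}$$

To prove this, put $x=z/\sqrt w$, $\varrho=|R|/w$ and $\beta=w^{3/2}/(c_1N)$, so that $\beta\ge\sqrt N/c$. The argument on the left is $x-\beta\varrho^2$. The argument on the right is at least $x-|x|\varrho$. If $\beta\varrho\ge|x|$, the claim is immediate. Otherwise, $x-\beta\varrho^2$ and $x-|x|\varrho$ both lie within $|x|/2$ of $x$, and they differ by at most $x^2/\beta$. Their images under $\Phi$ differ by at most $e^{-x^2/8}x^2/\beta\le c/\sqrt N$. This proves (13).

Combining (12), (13) and Lemma 7 gives
$$\mathbb P[L\ge\chi]\le\Phi(y/\Sigma)+c/\sqrt N.$$
Take $y=\Sigma\,\Phi^{-1}(1-\epsilon)-y_0$ with a large constant $y_0$. The right side is then at most $1-\epsilon-N^{-1/2}$. Lemma 1 gives $\gamma_N\ge e^{-\chi}/\sqrt N$, which is the required bound.

*2) Achievability:* The strategy of Section III-D would need a margin $t$ of order $\log N$. We remove this margin by allowing a candidate to be abandoned.

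Search with the fixed distribution $P_-$, updating the scores only at search steps. For each message $j$ and each integer $l\ge0$, schedule the *check* $(j,l)$ when the score of $j$ first reaches $N_1+l$. Scheduled checks are run, in increasing order of $l$, before the search resumes.

A check of $j$ is a confirmation phase with candidate $j$ and a fixed extremal pair $(a,b)$. It is abandoned as soon as its sum becomes negative. At the deadline, the receiver declares $j$ if a check of $j$ is running and its sum is at least $\theta=C_1m$. Otherwise it declares $\aleph$.

For the analysis, condition on $X$. Generate an infinite search and, independently, an infinite random walk for each possible check. By (7), the expected number of checks of wrong messages that are ever scheduled is at most $\sum_{l\ge0}e^{-Cl}\le c$.

*Misclassification.* The starting time of a check is independent of its own walk. Let $Q_t$ be the sum of a check after $t$ steps. It cannot reach $\theta$ unless $t\ge N/c$. For such $t$, the Berry–Esseen theorem bounds the probability under $W_a$ that $Q_t$ lies in any unit interval by $c/\sqrt N$. Summing over the unit intervals above $\theta$, as in [16],
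$$\mathbb P_{W_b}[Q_t\ge\theta]=\mathbb E_{W_a}[e^{-Q_t};Q_t\ge\theta]\le ce^{-\theta}/\sqrt N.$$
Summing over the checks of wrong messages gives $\gamma_N\le ce^{-\theta}/\sqrt N$.

*Correct inference.* Let $T_l$ be the number of search steps until the score of $X$ reaches $N_1+l$. Let $l^*$ be the first $l$ for which the walk of the check $(X,l)$ never becomes negative. These walks have positive drift, so $l^*$ is geometric. It is also independent of the search. Let $T^*\ge T_0$ be the total number of steps taken before the check $(X,l^*)$ starts.

Three observations show that $\mathbb E[T^*-T_0]\le c$.

- Wald's identity gives $\mathbb E[T_l-T_0]\le l+c$.
- A check of a wrong message has negative drift, so it has a fixed finite expected duration.
- A check of $X$ is abandoned at its $n$th step with probability at most $e^{-n/c}$.

Given $T^*$, the walk of $(X,l^*)$ is a random walk conditioned to stay nonnegative. Staying nonnegative and being above $\theta$ at a given time are increasing events in independent steps. By Harris's inequality [22], they are positively correlated, so the conditioning can only help. Lemma 6 now gives
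$$\psi_N(i)\ge\mathbb E\,\Phi\Big(\frac{y+N_1-T^*}{\sqrt w}\Big)-\frac c{\sqrt N}\ge\mathbb E\,\Phi\Big(\frac{y+S_{T_0}}{\sqrt w}\Big)-\frac c{\sqrt N}.$$
In the first step, the event $T^*>N$ contributes an exponentially small amount. In the second, we used the bound on $\mathbb E[T^*-T_0]$ and the identity $T_0+S_{T_0}=N_1+O(1)$.

Apply Lemma 7 to $S$ and $T_0$, for which $R=(T_0-N_1)v$. Wald's identities give $\mathbb ES_{T_0}^2=v\,\mathbb ET_0\le cN$, so $\mathbb E|R|\le c\sqrt N$. In particular, $\mathbb P[|R|\ge w/2]\le c/\sqrt N$. On $\{|R|<w/2\}$, replacing $\sqrt w$ by $\sqrt{w-R}$ changes the value of $\Phi$ by at most $c|R|/N$. Therefore
$$\psi_N(i)\ge\Phi(y/\Sigma)-c/\sqrt N.$$
Taking $y=\Sigma\,\Phi^{-1}(1-\epsilon)+y_0$ with a large constant $y_0$ makes the strategy feasible. This completes the proof of Theorem 3.

## IV. Analysis of Problem (P2)

Here $W$ may have zero entries. Write $\Psi=\Psi(\cdot\,;v_-,v_+)$. If $v_-=0<v_+$, define $\Psi$ by continuity, so that $\Psi(x)=\min\{1,2\Phi(x/\sqrt{v_+})\}$. Inverting Definition 3 shows that $b(\epsilon)=-C\,\Psi^{-1}(1-\epsilon)$. If $v_+=0$, let $\Psi(x)=\mathbb 1_{\{x\ge0\}}$ and $\Psi^{-1}(1-\epsilon)=0$.

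*1) Converse:* Define $Z$, $K$ and $\Delta$ as in Section III-A, but with $T=N$, so that there is no second phase. Identity (1) and parts (i), (ii) and (iv) of Lemma 3 still hold, because their proofs do not use Assumption 1. Moreover,
$$\mathbb P[\hat X=X,\ \rho_N(X)<1/N]=\mathbb E[\rho_N(\hat X);\ \hat X\ne\aleph,\ \rho_N(\hat X)<1/N]\le1/N.$$

Fix $x<\Psi^{-1}(1-\epsilon)$ and suppose that $\log M\ge C(N-x\sqrt N)$. On $\{\rho_N(X)\ge1/N\}$, identity (1) gives
$$K_N+\Delta_N/C\le x\sqrt N+Z_N+c\log N.$$
Intersect this event with $\{\Gamma\le\log N\}$ and the event in Lemma 3(iv). On the intersection,
$$Z_N\ge-x\sqrt N-c\log N,\qquad K_N+\max_{k\le N}|\Delta_k|\le c\sqrt{N\log N}.$$
Lemmas 3(ii) and 4 now give
$$\limsup_N\mathbb P[\hat X=X]\le\sup\mathbb P[Z'_1\ge-x],$$
where $Z'$ has variance rate in $[v_-,v_+]$.

This supremum is at most $\Psi(x)$. For $v_->0$, this is Lemma 5(i), and for $v_+=0$ it is trivial. For $v_-=0<v_+$, add to $Z'$ an independent Brownian motion of variance rate $\delta^2$. Lemma 5(i) then gives
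$$\mathbb P[Z'_1\ge-x]\le\Psi(x+\sqrt\delta;\delta^2,v_++\delta^2)+\Phi(-\delta^{-1/2}),$$
and we let $\delta\downarrow0$. Since $\Psi(x)<1-\epsilon$, such values of $M$ are infeasible for large $N$.

*2) Achievability:* We include the argument of [5] for completeness. Fix $x>\Psi^{-1}(1-\epsilon)$. Run only the search phase, with $t=\log N$, and declare the candidate. For message $j$ at step $k$, use $P_+$ if $x\sqrt N+\Lambda_{k-1}(j)<k-1$, and use $P_-$ otherwise.

With probability at least $\Psi(x)-o(1)$, the score of $X$ reaches $N-x\sqrt N-N^{1/4}$ by time $N$. For $v_->0$, this is Lemma 5(ii). For $v_-=0$, the walk $x\sqrt N+S_k$ stops moving once it is nonnegative, so the claim follows from Donsker's theorem and the reflection principle. By (7), the choice
$$M=\big\lfloor N^{-1}\exp\big(C(N-x\sqrt N-N^{1/4})\big)\big\rfloor$$
is feasible for large $N$.

Finally, suppose that $W$ has a zero entry. Then $W_a(y)>0=W_b(y)$ for some $a$, $b$ and $y$. Reserve the last $\lceil N^{1/4}\rceil$ steps for confirmation with the pair $(a,b)$, and declare the candidate only if $y$ is observed. A wrong message is never declared, and a correct candidate is lost with probability $o(1)$. The reserved steps change $\log M$ by $o(\sqrt N)$. This completes the proof of Theorem 4.

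## V. Two Examples

*1) Binary Symmetric Channel:* Let the crossover probability be $p\in(0,1/2)$, and put $B=\log\frac{1-p}{p}$. Then
$$C_1=(1-2p)B,\qquad v=\frac{p(1-p)B^2}{C^2},\qquad v'=\frac{4p(1-p)}{(1-2p)^2}.$$
Take $p=0.11$, $N=1000$, $\epsilon=0.01$ and a rate of half the capacity. The first-order term in Theorem 3 is about $815$ nats. The second-order term removes about $174$ nats, and the logarithmic term adds about $3.5$. The unspecified $O(1)$ term is not included in these figures.

*2) A Non-normal Limit:* Let $\sigma_\pm^2=\tau v_\pm+(1-\tau)v'_\pm$. Applying Lemma 5(i) to Gaussian martingales gives
$$G_\tau(x)\ge\max\{\Phi(x/\sigma_-),\,\Phi(x/\sigma_+)\}.$$
If $G_\tau$ were normal, its right tail would force its variance to be at most $\sigma_-^2$. Its left tail would force the variance to be at least $\sigma_+^2$. So $G_\tau$ is not normal when $\sigma_-<\sigma_+$.

For instance, let the six rows of $W$ be the cyclic shifts of $(0.8,0.1,0.1)$ and of $(s,0.999-s,0.001)$, where $s\approx0.326$ makes the two entropies equal. The uniform distribution on either triple of inputs achieves capacity. Here $V_-\approx0.155$ and $V_+\approx0.692$, so $G_\tau$ is not normal for any $\tau\in(0,1)$.

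## VI. Conclusion

We determined the second-order cost of a deadline in feedback communication with an inconclusive option. For channels with positive entries and rates below capacity, this cost is given by a martingale control problem when $\epsilon$ is fixed. When $\epsilon$ vanishes subexponentially, it is given by the smallest variances of the two phases. Under Assumption 3, the bounds for fixed $\epsilon$ match up to a constant factor. The same variance bound gave the second-order coding rate with feedback for every channel of positive capacity. The third-order term for channels that violate Assumption 3 is not determined here.

## Appendix A: Proof of Lemma 5

Let $F(t,z)=\Psi(z/\sqrt t)$ for $t>0$. The two branches of $\Psi$ agree at $0$, together with their first two derivatives, and $\Psi''$ is Lipschitz. The function $\Psi$ is convex on the negative axis and concave on the positive axis. Let $\sigma(z)=\sigma_+$ for $z<0$ and $\sigma(z)=\sigma_-$ otherwise. Then
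$$\partial_tF=\tfrac12\sigma(z)^2\partial_z^2F=\max_{\sigma_-^2\le s\le\sigma_+^2}\tfrac12s\,\partial_z^2F.\tag{14}$$

(i) Let $\delta>0$. By (14) and Itô's formula, $F(1-t,x+\delta+Z_t)$ is a bounded supermartingale on $[t_0,1)$. On $\{Z_1\ge-x\}$, it tends to $1$ as $t\uparrow1$. Apply Fatou's lemma and let $\delta\downarrow0$.

(ii) For $t\ge1$, the function $\partial_z^2F(t,\cdot)$ has Lipschitz constant $O(t^{-3/2})$, and $\partial_t^2F=O(t^{-2})$. Taylor's formula and (14) give
$$\mathbb EF(t,z+S_k)=\mathbb EF(t+1,z+S_{k-1})+O(t^{-3/2}).$$
Let $h=n^{1/4}$. Summing over the steps gives $\mathbb EF(h,z+S_n)=F(n+h,z)+O(h^{-1/2})$. The right side is $\Psi(z/\sqrt n)+o(1)$, uniformly in $z$. The left side is at most $\mathbb P[z+S_n\ge-h]+\Psi(-\sqrt h)$. ∎

## Appendix B: Proof of Lemma 3

*1) Bounding the Variance by an Output Statistic:* For a function $h$ on $\mathcal Y$, write $W_ah=\sum_yW_a(y)h(y)$. The number $V_+$ is the maximum of $\sum_aP(a)\nu(a)$ over vectors $P\ge0$ supported on $\{a:D_a=C\}$ with $\sum_aP(a)W_a=q^*$.

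By linear programming duality, there is a function $h$ with $q^*$-mean $V_+$ such that $W_ah\ge\nu(a)$ whenever $D_a=C$. Put $h_+=h-V_+$. The same argument for $V_-$ gives a function $h_-$. Both $h_+$ and $h_-$ have $q^*$-mean zero, and for $c$ large enough every letter satisfies
$$V_--W_ah_--c(C-D_a)\le\nu(a)\le V_++W_ah_++c(C-D_a).\tag{15}$$

Let $\beta>0$ be a bound on $|h_\pm|$, and put
$$F_n^\pm=\sum_{k\le n}h_\pm(Y_k),\qquad H_n^\pm=\sum_{k\le n}W_{A_k}h_\pm.$$

*2) Bounding the Output Statistic by the Loss:* Given $I_{n-1}$ and $U_n$, the output $Y_n$ has law $q_n$. For real $\alpha$, Hoeffding's lemma gives
$$\mathbb E\Big[\frac{q^*(Y_n)}{q_n(Y_n)}e^{\alpha h_\pm(Y_n)}\,\Big|\,I_{n-1},U_n\Big]\le\sum_yq^*(y)e^{\alpha h_\pm(y)}\le e^{\alpha^2\beta^2/2}.$$
So $\exp(-\Delta_n+\alpha F_n^\pm-\alpha^2\beta^2n/2)$ is a supermartingale in the receiver's filtration.

Following the method of mixtures [23], average this process over a centered normal $\alpha$ of variance $1/(\beta^2N)$. The result is a supermartingale started at $1$. For $n\le N$, it is at least
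$$2^{-1/2}\exp\Big(\frac{(F_n^\pm)^2}{4\beta^2N}-\Delta_n\Big).$$
By Ville's inequality, the nonnegative variable
$$\Gamma_1=\max_{0\le n\le N,\ \pm}\Big(\frac{(F_n^\pm)^2}{4\beta^2N}-\Delta_n\Big)$$
satisfies $\mathbb P[\Gamma_1>t]\le2\sqrt2\,e^{-t}$.

*3) Combining the Bounds:* The processes $Z$ and $F^\pm-H^\pm$ are $(\mathcal F_n)$-martingales with bounded increments. By the maximal form of Azuma's inequality, the variable
$$\Gamma=\Gamma_1+\frac1N\max_{n,\pm}(F_n^\pm-H_n^\pm)^2+\frac1N\max_nZ_n^2$$
has the required tail. Part (i) is immediate. Under Assumption 1, we have $|\Delta_n|\le cN$, so $\Gamma\le cN$.

By construction, $(H_n^\pm)^2\le cN(\Delta_n+\Gamma)$. Up to time $T$, the conditional variance of step $j$ is $\nu(A_j)/C^2$, and $C-D_{A_j}=Cd_j$. Summing (15) over $k<j\le n$ proves (ii).

After time $T$, each step either uses an extremal pair or has $d_j\ge1/c$. The conditional variances are bounded, so (iii) follows.

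For (iv), take $\alpha=0$ above. For each $k<N$, the process $e^{\Delta_k-\Delta_n}$, $n\ge k$, is a supermartingale started at $1$. Apply Ville's inequality at level $N^2$ and take a union bound over $k$. ∎

## Appendix C: Proof of Lemma 4

Pass to a subsequence along which $\mathbb P[\mathcal E_N]$ tends to its limit superior. Let $(z^N,a^N)$ be the piecewise linear process on $[0,1]$ that equals $(Z_n/\sqrt N,\langle Z\rangle_n/N)$ at time $n/N$.

The paths $a^N$ are uniformly Lipschitz, and Azuma's inequality gives $\mathbb E(Z_n-Z_k)^4\le c(n-k)^2$. The laws are therefore tight in $C([0,1];\mathbb R^2)$. Pass to a further subsequence with weak limit $(z,a)$. The fourth-moment bound gives uniform integrability. Hence $z$ and $z^2-a$ are martingales in the filtration generated by $(z,a)$, and so $a=\langle z\rangle$.

For $\delta\ge0$, let $\mathcal K_\delta$ be the closed set of paths with $z_1\ge-x-\delta$ and
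$$\int_t^{t'}s_--\delta\le a_{t'}-a_t\le\int_t^{t'}s_++\delta\qquad\text{for all }t\le t'.$$
For $\delta>0$ and large $N$, the event $\mathcal E_N$ implies $(z^N,a^N)\in\mathcal K_\delta$. Applying the portmanteau theorem and letting $\delta\downarrow0$ gives
$$\lim\mathbb P[\mathcal E_N]\le\mathbb P[(z,a)\in\mathcal K_0].$$

Let $\dot a$ be the upper left derivative of $a$, which is predictable. Let $e_t$ be the indicator of $\{s_-(t)\le\dot a_t\le s_+(t)\}$. With an independent Brownian motion $\omega$, define
$$Z'_t=\int_0^te\,dz+\int_0^t(1-e)\sqrt{s_-}\,d\omega.$$
This is a continuous martingale with variance rate in $[s_-(t),s_+(t)]$. On $\{(z,a)\in\mathcal K_0\}$, we have $e_t=1$ for almost every $t$. There $\langle Z'-z\rangle_1=0$, and so $Z'_1=z_1$ almost surely. Thus $\mathbb P[(z,a)\in\mathcal K_0]\le\mathbb P[Z'_1\ge-x]$. ∎

## Appendix D: Proofs of Lemmas 6 and 7

*1) Proof of Lemma 6:* Every term has conditional mean at most $1$. If $t<m/2$, both $p(t)$ and the normal probability are therefore exponentially small in $N$. Assume from now on that $t\ge m/2$.

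For a fixed extremal pair, the sum is an i.i.d. walk $Q_t$ whose steps have mean $1$ and variance $v'$. The Berry–Esseen theorem gives
$$\mathbb P[Q_t\ge m]=\Phi\big((t-m)/\sqrt{tv'}\big)+O(N^{-1/2}).$$
Put $z=(t-m)/\sqrt w$. The ratio $tv'/w$ lies in $[1/c,c]$ and differs from $1$ by at most $c(1+|z|)/\sqrt N$. Replacing $tv'$ by $w$ thus changes the normal probability by at most $c|z|(1+|z|)e^{-z^2/c}/\sqrt N$. This proves both bounds for a fixed extremal pair.

For an adaptive rule, draw the terms from independent pre-sampled sequences, and generate each output conditionally on its term. By Assumption 3, one sequence, with partial sums $Q_k$, serves all extremal pairs. Each other pair $e$ has its own partial sums $Q^e_k$.

Choose $\mu<1$ larger than the step means of all these other walks. The variable
$$\Theta=\sum_e\sup_{k\ge0}(Q^e_k-\mu k)$$
has finite mean and is independent of $Q$. With $\tilde Q_k=Q_k-\mu k$, the adaptive sum is at most $\mu t+\Theta+\max_{k\le t}\tilde Q_k$.

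The walk $\tilde Q$ has positive drift. Suppose that it first reaches a level $x>0$ at step $k$ and is below $x$ at step $t$. Then $\tilde Q_k\in[x,x+c]$ and $\tilde Q_t-\tilde Q_k<0$. By independence and the Berry–Esseen and Hoeffding bounds,
$$\mathbb P\Big[\max_{k\le t}\tilde Q_k\ge x>\tilde Q_t\Big]\le\sum_{k=1}^{t-1}\frac c{\sqrt k}\,e^{-(t-k)/c}\le\frac c{\sqrt t}.$$
For $x\le0$, the left side is at most $e^{-t/c}$. Conditioning on $\Theta$, we obtain
$$p(t)\le\mathbb P[Q_t\ge m-\Theta]+\frac c{\sqrt t}\le\mathbb P[Q_t\ge m]+\frac{c(1+\mathbb E\Theta)}{\sqrt t}.$$
The bound for a fixed pair completes the proof. ∎

*2) Proof of Lemma 7:* Let $F(r,z)=\Phi((y+z)/\sqrt r)$, which satisfies $\partial_rF=\frac12\partial_z^2F$. Let $T''$ be the smaller of $T$ and the first $n$ with $\langle Z\rangle_n\ge N_1v+w/2$.

Up to time $T''$, we have $\Sigma^2-\langle Z\rangle_n\ge w/4$. In that range, $\partial_z^3F=O(N^{-3/2})$ and $\partial_r^2F=O(N^{-2})$. By Taylor's formula, a step of conditional variance $s$ changes the conditional expectation of $F(\Sigma^2-\langle Z\rangle_n,Z_n)$ by $O(sN^{-3/2})$. These variances sum to $O(N)$, so bounded convergence gives
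$$\mathbb EF(\Sigma^2-\langle Z\rangle_{T''},Z_{T''})=\Phi(y/\Sigma)+O(N^{-1/2}).$$
On $\{|R|<w/2\}$, we have $T''=T$ and $\Sigma^2-\langle Z\rangle_T=w-R$. Since $0\le F\le1$, both inequalities follow. ∎

## Appendix E: Assumption 3 Holds for Almost Every Channel

We work on the connected open set of positive channels on fixed alphabets. Take two different ordered pairs $(a,b)$ and $(a',b')$, each consisting of distinct letters. The difference $D(W_a\|W_b)-D(W_{a'}\|W_{b'})$ is analytic in $W$. It is not identically zero: if $b\ne b'$, let an entry of $W_b$ tend to $0$, and if $b=b'$, take $W_a=W_b\ne W_{a'}$. Its zero set is therefore null, and almost every channel has a unique extremal pair.

The capacity $\max_PI(P,W)$ is convex in $W$, so it is differentiable almost everywhere. At a point of differentiability, the functions $I(P,\cdot)$ with $P\in\Pi$ all have the same gradient. Their derivative along a zero-sum perturbation $z$ of row $a$ is $P(a)\sum_yz(y)\imath(a,y)$. If $D_a=C$, then $\imath(a,\cdot)$ is not constant, so this gradient determines $P(a)$. If $D_a<C$, then $P(a)=0$. Hence $\Pi$ is a single point and $v_-=v_+$. ∎
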